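# The Hierarchical Discrete Pursuit Learning Automaton: A Short Proof of Epsilon-Optimality From the Strong Law of Large Numbers

Claude

*Autonomous unpublished manuscript*

***Abstract*—The hierarchical discrete pursuit automaton (HDPA) of Omslandseter, Jiao, Zhang, Yazidi, and Oommen searches for the best of many actions by means of a binary tree of two-action automata. Their main theorem states that it is ϵ-optimal in stationary Environments with binary responses, the best action being understood to be unique. Their argument uses binomial estimates, submartingales, regular functions, and an induction over the tree. This article proves the same theorem with the strong law of large numbers as its only tool. All the randomness is drawn in advance. It determines an almost surely finite time τ that does not depend on the learning parameter Δ, and a deterministic argument shows that every run with 0 < Δ ≤ 1/(4τ) is absorbed in the optimal path. Two short supplements treat tied optimal actions and, for a unique optimal action, give explicit constants.**

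***Index Terms*—Convergence analysis, coupling, ϵ-optimality, hierarchical discrete pursuit, learning automata (LA).**

## I. Introduction

A learning automaton (LA) repeatedly offers one of finitely many actions to an Environment, which answers with a Reward or a Penalty [2]. The Environment is *stationary* if each action has a fixed probability of being rewarded, whatever has happened before. A scheme is *ϵ-optimal* if its probability of settling on a best action can be brought arbitrarily close to one by making its learning parameter small.

A *pursuit* scheme estimates the reward probabilities and shifts its action probabilities toward the action with the highest estimate. The HDPA [1] does this in steps of a fixed size Δ, on a tree whose leaves are the actions.

### A. Goal of This Article

Our goal is a short and complete proof of the main result of [1], Theorem 4 of that paper. That theorem speaks of *the* optimal path, and so presupposes a unique best action. We prove both of its conclusions under this hypothesis, for every depth of the tree and with Δ constant in time. No lemma from [1], and no convergence theorem for any other automaton, is used.

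### B. Organization of This Article

Section II reviews the earlier proof strategies and identifies what we borrow. Section III defines the machine, and Section IV contains the proof. Section V computes explicit constants, and Section VI concludes.

## II. Strategies for Proving ϵ-Optimality of Pursuit LA

### A. Origins: Moderation and Monotonicity

The first analyses are due to Thathachar and Sastry [3], Oommen and Lanctôt [4], [5], and Rajaraman and Sastry [6]. They share the following outline.

1) With a small learning parameter, every action is sampled many times.
2) The best action then has the highest estimate.
3) Its action probability therefore rises monotonically to one.

Our proof follows this outline, which is theirs.

### B. From Fixed to Vanishing Learning Parameters

Martin and Tilak [7] found a gap in those arguments. The second step had been established with high probability at *each* late time, whereas the third needs it at *all* late times simultaneously. They closed the gap for continuous pursuit with a learning parameter that decreases to zero during the run. Their proof sums the error probabilities over time, using Hoeffding's inequality, a comparison of moment generating functions, and a series estimate. It does not cover a constant parameter.

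### C. From Monotonicity to Submartingales

To keep the parameter constant, Zhang *et al.* [8], [9] replaced monotonicity by a submartingale property and bounded the absorption probability through regular functions. Yazidi *et al.* [10] analyzed a hierarchy of continuous pursuit automata, and [1] carries the submartingale method to the HDPA. There it involves a drift calculation, exponential test functions, a Taylor approximation, and an induction over the levels. The required property of the estimates is taken from earlier papers.

### D. Roadmap for the Proof

We return to monotonicity and change the order of the choices. The earlier proofs fix the learning parameter and estimate probabilities for the resulting process. We first fix the random outcome, and then ask how small Δ must be for that outcome. This has three consequences.

1) The estimates are indexed by the number of samples rather than by time. The strong law then gives the "all late times" statement directly, even if some actions are eventually abandoned.
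2) One observation, (R) below, gives both the initial exploration and the final absorption.
3) All levels of the tree are handled at once, without tail bounds or conditional expectations.

The devices are standard. Drawing the responses in advance is the reward-stack model of bandit theory [11, Sec. 4.6]. Using a random sample size beyond which all sample means are accurate is also familiar there; see, e.g., [12]. Observation (R) is a minorization in the manner of Doeblin. Common random numbers have been applied to hierarchies of LA by Armstrong [13], for a different question and for rules other than pursuit. The contribution here is to combine these devices so that a single time τ serves every sufficiently small constant Δ.

## III. Description of the HDPA

### A. Structure of the HDPA

Consider a full binary tree of depth $K\ge1$. Its $R=2^K$ leaves are the actions, and leaf $j$ has reward probability $d_j\in[0,1]$. Dummy leaves with $d_j=0$ are allowed. A leaf is *optimal* if $d_j=d^*:=\max_i d_i$. We assume that the $d_j$ are not all equal, since otherwise there is nothing to learn. In particular, $d^*>0$.

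Each inner node holds an LA, which assigns to its two children probabilities that sum to one. We write $p_{k,j}(t)$ for the probability assigned to the $j$th node of depth $k$ at the start of iteration $t$. Initially, $p_{k,j}(0)=1/2$.

Let $n_j(t)$ be the number of times that leaf $j$ is selected in iterations $0,\dots,t-1$, and let $r_j(t)$ be the number of Rewards it receives in them. With the initialization of [1], its estimate is

$$\hat d_j(t)=\frac{1+r_j(t)}{2+n_j(t)}.$$

When the optimal leaf is unique, we call it $m$ and let $j_k^*$ index the node of depth $k$ on the path to $m$. For $0\le k<K$, the quantity $q_{k,j_k^*}(t)$ is the probability that $m$ has the largest estimate at time $t$ among the leaves below that node.

### B. Concept of the HDPA

**Algorithm 1 (the HDPA of [1], with parameter $0<\Delta<1$).** For $t=0,1,2,\dots$:

1) Walk from the root to a leaf, with each LA on the way drawing a child according to its probabilities.
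2) Offer that leaf to the Environment and record the response.
3) On a Reward, *pursue* a leaf that maximizes $\hat d_j(t)$, with ties broken by any rule. That is, replace each of the $K$ probabilities $p$ on the path to the pursued leaf by $\min(p+\Delta,1)$, and give the complement to the sibling. On a Penalty, change no action probability.

Since the theorem concerns $t\to\infty$, the loop runs forever. The stopping threshold of [1] is treated in Remark 2.

## IV. Proof of ϵ-Optimality

We use the strong law of large numbers in its simplest form: the averages of independent Bernoulli($d$) variables converge to $d$ almost surely.

Draw the following variables in advance, all independently.

1) *Choices:* $U_{t,k}$ is uniform on $[0,1)$, for $t\ge0$ and $1\le k\le K$. The $k$th move of the walk in iteration $t$ goes left exactly when $U_{t,k}$ is less than the current probability of the left child.
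2) *Responses:* $X_{j,n}$ is Bernoulli($d_j$), for each leaf $j$ and $n\ge1$. The $n$th selection of $j$ is rewarded exactly when $X_{j,n}=1$.

The past determines which variable is read next, and none is read twice. For each Δ, this construction therefore has the law of Algorithm 1. Moreover,

$$\hat d_j(t)=e_j(n_j(t)),\qquad\text{where}\quad e_j(n)=\frac{1+X_{j,1}+\dots+X_{j,n}}{2+n}.\tag{1}$$

Call iteration $t$ *reserved for leaf $j$* if $U_{t,k}<1/4$ for every left move $k$ on the path to $j$, and $U_{t,k}\ge3/4$ for every right move $k$. The rule for the walk gives at once:

> **(R)** If iteration $t$ is reserved for $j$, and all the probabilities on the path to $j$ are at least $1/4$ at time $t$, then $j$ is selected.

For a given leaf, the iterations are reserved independently, each with probability $4^{-K}$. By the strong law, almost surely,

$$\text{every leaf } j \text{ has infinitely many reserved iterations, and } e_j(n)\to d_j.\tag{2}$$

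Fix a number $\theta<d^*$ that exceeds every nonoptimal $d_j$. When (2) holds, the following two integers are finite.

- $M$ is the least positive integer such that, for all $j$ and all $n\ge M$, the number $e_j(n)$ lies strictly on the same side of θ as $d_j$.
- $\tau$ is the least integer such that every leaf has at least $M$ reserved iterations among $0,\dots,\tau-1$.

Both are functions of the $U$'s and $X$'s alone, so **neither depends on Δ**.

Theorems 1–3 are deterministic. In them, we fix an outcome satisfying (2) and any Δ with

$$0<\Delta\le\frac1{4\tau}.\tag{3}$$

### A. Moderation Property

**Theorem 1:** Under (2) and (3), all action probabilities are at least $1/4$ at all times $t\le\tau$, and $n_j(\tau)\ge M$ for every leaf $j$.

*Proof:* A probability starts at $1/2$ and moves by at most Δ per iteration. Up to time τ, it is thus at least $1/2-\tau\Delta\ge1/4$. By (R), each leaf is selected in all of its reserved iterations before τ, and there are at least $M$ of these. ∎

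### B. Marginality Property

**Theorem 2:** Under (2) and (3), at every time $t\ge\tau$, each optimal leaf has a strictly larger estimate than each nonoptimal leaf.

*Proof:* For every $j$, we have $n_j(t)\ge n_j(\tau)\ge M$. By (1) and the definition of $M$, the estimate $\hat d_j(t)$ is above θ if $j$ is optimal, and below θ otherwise. ∎

### C. Absorption Property

**Theorem 3:** Assume (2) and (3), and let the optimal leaf $m$ be unique. Then all $K$ probabilities on the path to $m$ equal one from some finite time onward.

*Proof:* By Theorem 2, only $m$ is pursued from time τ onward. The probabilities on its path therefore never decrease after that time, and by Theorem 1 they remain at least $1/4$. By (R) and (2), $m$ is selected infinitely often.

Since $e_m(n)\to d^*>0$, infinitely many $X_{m,n}$ equal one, so $m$ is rewarded infinitely often. From time τ onward, each such Reward replaces every probability $p$ on the path to $m$ by $\min(p+\Delta,1)$. After $\lceil1/\Delta\rceil$ of these Rewards, all of the probabilities equal one, and they stay there. ∎

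### D. ϵ-Optimality of the HDPA

**Theorem 4:** Consider any stationary Environment with a unique optimal leaf $m$. For every $\delta\in(0,1)$, there exist $t_0<\infty$ and $\Delta_0\in(0,1)$ such that, for every $\Delta\in(0,\Delta_0]$, the following hold together with probability greater than $1-\delta$:

1) $\hat d_m(t)>\hat d_j(t)$ for all $j\ne m$ and all $t\ge t_0$;
2) $p_{k,j_k^*}(t)=1$ for all $k\in\{1,\dots,K\}$ and all sufficiently large $t$.

In particular, $q_{k,j_k^*}(t)>1-\delta$ for all such Δ, all $t\ge t_0$, and all $0\le k<K$, and

$$\lim_{\Delta\to0}\Pr\{p_{k,j_k^*}(\infty)=1\text{ for all }k=1,\dots,K\}=1.$$

*Proof:* Since τ is almost surely finite, there is an integer $t_0\ge1$ with $\Pr\{\tau\le t_0\}>1-\delta$. Put $\Delta_0=1/(4t_0)$. On the event that (2) holds and $\tau\le t_0$, every $\Delta\in(0,\Delta_0]$ satisfies (3). Theorems 2 and 3 then give the two assertions. ∎

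This completes the proof of the main theorem of [1]. The rest of the article is supplementary.

*Remark 1 (Which LA are updated):* Algorithm 1 updates the path to the pursued leaf, as the algorithm in [1] prescribes. The drift calculation in [1] instead updates the LA on the *selected* path, each toward the child whose subtree holds the larger maximal estimate. Our proof uses only three facts about the update:

1) a probability moves by at most Δ per iteration;
2) while $m$ has the strictly largest estimate, no probability on its path decreases;
3) in that situation, a Reward for $m$ replaces each such probability $p$ by $\min(p+\Delta,1)$.

Both versions have these properties, as does the version that updates every LA. Theorem 4 therefore holds for all three. It is also immaterial whether the update consults $\hat d(t)$ or $\hat d(t+1)$.

*Remark 2 (The stopping threshold):* Suppose that updating stops when a probability exceeds $T\in(1/2,1)$, and require also that $\Delta\le(T-1/2)/t_0$. On the event used in Theorem 4, no probability exceeds $T$ up to time τ. If the whole machine halts, it thus does so when $m$ has the strictly largest estimate. If the LA are frozen individually, the proof of Theorem 3 shows that each LA on the optimal path freezes with probability greater than $T$ on the child leading to $m$.

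### E. Environments With Several Optimal Actions

When optimal actions are tied, there is no single optimal path. The following statement takes the place of Theorem 4.

**Theorem 5:** Run Algorithm 1 in any stationary Environment. With probability tending to one as $\Delta\to0$, every nonoptimal leaf has selection probability zero from some finite time onward.

*Proof:* As in Theorem 4, it suffices to argue under (2) and (3). By Theorem 2, only optimal leaves are pursued from time τ onward. Call a node *good* if its subtree contains an optimal leaf. If a node has exactly one good child, the probability of that child never decreases after τ, and so stays at least $1/4$. If it has two, one of them has probability at least $1/2$. Hence, at each time $t\ge\tau$, some optimal leaf has all the probabilities on its path at least $1/4$.

If there were only finitely many Rewards, the probabilities would eventually be constant. By (R) and (2), one such leaf would then be selected, and rewarded, infinitely often, which is a contradiction.

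The set $S$ of leaves pursued infinitely often is therefore nonempty, and it consists of optimal leaves. Eventually, only leaves in $S$ are pursued. Given a leaf $j\notin S$, take its deepest ancestor whose subtree meets $S$. The LA there is updated infinitely often, and eventually always away from $j$. Its probability of moving toward $j$ thus reaches zero and stays there. ∎

## V. Numerical Values of the Constants

Finite-time analyses of nonhierarchical pursuit appear in [6] and [14]. For the HDPA, explicit constants now require only a tail bound for τ, which is a question about independent variables. We use two standard inequalities, in this section only.

1) The mean of $n$ independent Bernoulli($d$) variables deviates from $d$ by at least $s>0$ in a prescribed direction with probability at most $e^{-2ns^2}$ [15].
2) A binomial variable with mean μ is at most $\mu/2$ with probability at most $e^{-\mu/8}$ [16, Ch. 4].

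**Theorem 6:** Let the optimal leaf $m$ be unique, and put $g=d_m-\max_{j\ne m}d_j$. For any integer

$$N>\frac{8}{g^2}\ln\frac{10R}{g^2\delta},$$

Theorem 4 holds with $t_0=2R^2N$ and $\Delta_0=1/(8R^2N)$.

*Proof:* Take $\theta=d_m-g/2$, so that $|d_j-\theta|\ge g/2$ for all $j$. Note that $N>4/g$. For $n\ge N$, the number $e_j(n)$ therefore differs from the mean of $X_{j,1},\dots,X_{j,n}$ by at most $1/(n+2)<g/4$. It can fail to lie strictly on the correct side of θ only if that mean deviates from $d_j$ toward θ by at least $g/4$. Using $1/(1-e^{-x})\le1+1/x$ and $g\le1$, we obtain

$$\Pr\{M>N\}\le R\sum_{n\ge N}e^{-ng^2/8}\le\frac{9R}{g^2}\,e^{-Ng^2/8}.$$

Among the first $t_0$ iterations, the number reserved for a given leaf is binomial with mean $4^{-K}t_0=2N$. It is less than $N$ with probability at most $e^{-N/4}$. If $M\le N$ and each leaf has at least $N$ such iterations, then $\tau\le t_0$. Consequently,

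$$\Pr\{\tau>t_0\}\le\frac{9R}{g^2}\,e^{-Ng^2/8}+Re^{-N/4}\le\frac{10R}{g^2}\,e^{-Ng^2/8}<\delta,$$

which is all that the proof of Theorem 4 requires of $t_0$. ∎

These values are sufficient, and we do not claim that they are sharp.

## VI. Conclusion

We have derived the ϵ-optimality of the HDPA in stationary Environments from the strong law of large numbers. Once the randomness is drawn, a finite initial period suffices to separate the estimates of the optimal actions from the others forever, and its length can be fixed before Δ is chosen. A small enough Δ cannot exclude any action during that period. Afterward, every update moves toward an optimal action. The classical monotonicity argument is thus valid for the HDPA with a constant learning parameter.
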